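\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\lm}{\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal convergence rates of matrices\\ without spectral decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of the theorem of Bauschke, Bello Cruz,
Nghia, Phan and Wang that a convergent matrix has an optimal linear
convergence rate exactly when its subdominant eigenvalues are semisimple.
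The proof is an induction on invariant subspaces. From linear algebra it needs
only the existence of an eigenvalue and the rank--nullity theorem. It also
yields the classical criterion for the convergence of matrix powers, and it
settles the degenerate case of rate zero, where the original statement needs a
small correction.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 15A18; Secondary 65F10.

\noindent{\bfseries Keywords:} Convergent matrix, invariant subspace, linear
convergence, semisimple eigenvalue.}

\section{Introduction}

This note concerns the speed at which the powers $A^k$ of a real or complex
matrix approach their limit $A^\infty$. The matrices for which the limit exists
have been known since the work of Hensel \cite{Hen} and Oldenburger \cite{Old}.
For such a matrix the error is $O(\mu^k)$ whenever $\mu$ exceeds $\gamma(A)$, the
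largest modulus of an eigenvalue other than $1$. Can one take $\mu=\gamma(A)$?
The main theorem of Bauschke, Bello Cruz, Nghia, Phan and Wang
\cite[Theorem~2.15]{BBNPW} says that one can if and only if all eigenvalues of
modulus $\gamma(A)$ are semisimple. This criterion gives sharp rates for
projection methods on two subspaces; see \cite{AC,BBNPW}.

The proof in \cite{BBNPW} uses the Hensel--Oldenburger criterion, the Jordan
form, the spectral radius formula and the spectral resolution of $A^k$, followed
by an asymptotic comparison of binomial sums. When $\gamma(A)>0$, it can be
abbreviated by applying the textbook characterization of matrices with bounded
powers to $(A-A^\infty)/\gamma(A)$. That characterization, however, carries the
same difficulty, and it is usually derived from the Jordan form or from spectral
projectors; see \cite[Chapter~7]{Meyer} for these tools and \cite{BT} for a
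recent direct construction of the projectors. The spectral radius formula has
elementary proofs \cite{Bochi,Tropp}, but it does not decide the endpoint
$\mu=\gamma(A)$.

Our proof uses none of these results. We look at the subspace of vectors whose
orbits converge at a given rate, and we remove one eigenvalue $\lm$ at a time
by passing to the range of $A-\lm\Id$. A small eigenvalue is handled by a
first-order recurrence, and a semisimple one by counting dimensions. In this way
no general formula for $A^k$ is needed, different eigenvalues of equal modulus
are never compared, and the existence of the limit is proved together with
its rate.

The individual devices are classical. Induction through the range of $A-\lm\Id$
is the opening step of Filippov's proof of the Jordan form \cite{Fil} and of the
proof of triangularization in \cite[Chapter~5]{Axler}. First-order recurrences,
one for each eigenvalue, underlie the discrete version \cite{EH} of Putzer's
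algorithm \cite{Putzer}. For necessity we use the familiar test on a Jordan
chain of length two. Our contribution is to apply the induction directly to the
error estimate, so that no normal form has to be constructed.

The note is arranged as follows. Section~\ref{s:main} contains the whole proof
of the main result, Theorem~\ref{t:main}. In Section~\ref{s:app} we deduce the
Hensel--Oldenburger criterion and treat finite termination.
Section~\ref{s:con} concludes.

\medskip
{\bf Notation.} The space $\CC^n$ carries the Euclidean norm and
$\CC^{n\times n}$ the induced operator norm. Real matrices are regarded as
complex ones. The symbols $\ker A$, $\ran A$, $\sigma(A)$ and $\rho(A)$ denote
the kernel, range, spectrum and spectral radius of $A$, and
$\Fix A:=\ker(A-\Id)$. A subspace $V$ is \emph{invariant} if $A(V)\subset V$.
The letter $k$ denotes a positive integer, and $0^0:=1$.

\section{Convergence rates via invariant subspaces}\label{s:main}

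In this section we determine all convergence rates of a matrix and then read off
when there is a smallest one. We begin with the terminology.

\begin{definition}[convergence rates]\label{d:rate}
A matrix $A\in\CC^{n\times n}$ is \emph{convergent} if
$A^\infty:=\lim_{k\to\infty}A^k$ exists. A number $\mu\in[0,1)$ is a
\emph{convergence rate} of $A$ if $A$ is convergent and, for some $M>0$,
\begin{equation}\label{e:rate}
\|A^k-A^\infty\|\le M\mu^k\quad\text{for all}\quad k\ge1.
\end{equation}
The smallest convergence rate, if there is one, is called \emph{optimal}.
\end{definition}

\begin{definition}[semisimple and subdominant eigenvalues]
An eigenvalue $\lm$ of $A$ is \emph{semisimple} if
$\ker(A-\lm\Id)^2=\ker(A-\lm\Id)$. It is \emph{subdominant} if
$|\lm|=\gamma(A)$, where
\[
\gamma(A):=\max\big\{|\zeta|\;\big|\;\zeta\in\{0\}\cup(\sigma(A)\setminus\{1\})\big\}.
\]
\end{definition}

\begin{example}[no optimal rate]\label{ex:block}
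(Compare \cite[Example~2.11]{BBNPW}.) Let $|\lm|<1$ and
\[
A=\begin{pmatrix}\lm&1\\0&\lm\end{pmatrix},\qquad\text{so that}\qquad
A^k=\begin{pmatrix}\lm^k&k\lm^{k-1}\\0&\lm^k\end{pmatrix}.
\]
The eigenvalue $\lm$ is not semisimple, and the convergence rates form the open
interval $(|\lm|,1)$.
\end{example}

\begin{remark}[the rate zero]\label{r:zero}
In \cite[Definition~2.1]{BBNPW}, the bound \eqref{e:rate} is required only for
large $k$. For $\mu>0$ this makes no difference, since $M$ can be enlarged. For
$\mu=0$ it does: the matrix of Example~\ref{ex:block} with $\lm=0$ would then
have optimal rate $0$, although its subdominant eigenvalue is not semisimple.
Thus \cite[Theorem~2.15]{BBNPW}, read literally, has exceptions with
$\gamma(A)=0$. With Definition~\ref{d:rate} it holds for every matrix, as we show
next. The exact statement for the other convention is proved in
Corollary~\ref{c:eventual}.
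\end{remark}

All the work is done in the following result.

\begin{theorem}[all convergence rates]\label{t:rates}
Let $A\in\CC^{n\times n}$ and $\mu\in[0,1)$. Then $\mu$ is a convergence rate of
$A$ if and only if
\begin{equation}\label{e:cond}
\gamma(A)\le\mu\quad\text{and every $\lm\in\sigma(A)$ with $|\lm|\ge\mu$ is
semisimple.}
\end{equation}
\end{theorem}

\begin{proof}
``$\Leftarrow$'': Assume \eqref{e:cond} and consider the subspace
\[
W:=\big\{x\in\CC^n\;\big|\;\text{there are $z\in\CC^n$ and $C>0$ with
$\|A^kx-z\|\le C\mu^k$ for all $k\ge1$}\big\}.
\]
It suffices to prove $W=\CC^n$, since then every column of $A^k$ converges with
rate $\mu$. We show by induction on $\dim V$ that every invariant subspace $V$
lies in $W$. This is clear for $V=\{0\}$. Otherwise choose an eigenvalue $\lm$ of
$A|_V$ and put $B:=A-\lm\Id$. The subspace $B(V)\subset V$ is invariant because
$AB=BA$, and it has smaller dimension than $V$ because $B|_V$ is not injective.
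Hence $B(V)\subset W$.

\smallskip
{\em Case 1:} $|\lm|\ge\mu$. By \eqref{e:cond}, either $\lm=1$ or $|\lm|=\mu$.
As $A^kx=\lm^kx$ on $\ker B$, both alternatives give $\ker B\subset W$. Moreover,
$\lm$ is semisimple, so $B(V)\cap\ker B=\{0\}$. The rank--nullity theorem for
$B|_V$ now yields
\[
V=B(V)\oplus(V\cap\ker B)\subset W.
\]

{\em Case 2:} $|\lm|<\mu$. Let $x\in V$. Since $Bx\in W$, there are $z$ and $C$
with $\|A^kBx-z\|\le C\mu^k$ for all $k\ge1$. The vectors $e_k:=A^kx-z/(1-\lm)$
satisfy
\[
e_{k+1}=\lm e_k+(A^kBx-z).
\]
Choose $M$ so large that $\|e_1\|\le M\mu$ and $C\le M(\mu-|\lm|)$. If
$\|e_k\|\le M\mu^k$, then
\[
\|e_{k+1}\|\le(|\lm|M+C)\mu^k\le M\mu^{k+1}.
\]
Thus $\|e_k\|\le M\mu^k$ for all $k\ge1$, and so $x\in W$. This finishes the
induction.

\medskip
``$\Rightarrow$'': Assume \eqref{e:rate}. Let $\lm\in\sigma(A)$ and
$B:=A-\lm\Id$. For every $x\in\ker B^2$, expanding $A^k=(\lm\Id+B)^k$ gives
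\begin{equation}\label{e:chain}
A^kx=\lm^kx+k\lm^{k-1}Bx.
\end{equation}
If $\lm=1$, the convergence of $A^kx$ forces $Bx=0$, so $\lm$ is semisimple.

Now let $\lm\ne1$. From $A^\infty A=A^\infty$ we get
$(1-\lm)^2A^\infty x=A^\infty B^2x=0$. Hence $A^\infty x=0$, and \eqref{e:rate}
implies
\begin{equation}\label{e:test}
\|\lm^kx+k\lm^{k-1}Bx\|\le M\mu^k\|x\|\quad\text{for all}\quad k\ge1,\
x\in\ker B^2.
\end{equation}
Taking $x$ to be an eigenvector for $\lm$ gives $|\lm|^k\le M\mu^k$ for all $k$,
whence $|\lm|\le\mu$. Therefore $\gamma(A)\le\mu$. Finally, if $|\lm|=\mu$, then
\eqref{e:test} and the triangle inequality give
\[
k\mu^{k-1}\|Bx\|\le(M+1)\mu^k\|x\|\quad\text{for all}\quad k\ge1,\ x\in\ker B^2.
\]
Letting $k\to\infty$ if $\mu>0$, or taking $k=1$ if $\mu=0$, we obtain $Bx=0$.
So $\lm$ is semisimple, and \eqref{e:cond} holds.
\end{proof}

The main result, \cite[Theorem~2.15]{BBNPW}, follows by minimizing over $\mu$.

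\begin{theorem}[optimal convergence rate]\label{t:main}
A matrix $A\in\CC^{n\times n}$ is convergent and has an optimal convergence rate
if and only if it satisfies one of the following conditions:

{\bf (i)} $\rho(A)<1$ and every subdominant eigenvalue is semisimple.

{\bf (ii)} $\rho(A)=1$, the only eigenvalue of modulus one is $1$, and both $1$
and every subdominant eigenvalue are semisimple.

\noindent In that case the optimal convergence rate equals $\gamma(A)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:rates}, $\gamma(A)$ is a convergence rate if and only if
$\gamma(A)<1$ and every eigenvalue of modulus at least $\gamma(A)$ is semisimple.
This condition is {\bf (i)} when $1\notin\sigma(A)$, and it is {\bf (ii)} when
$1\in\sigma(A)$. If it holds, then $\gamma(A)$ is optimal, because no rate is
smaller by \eqref{e:cond}.

Conversely, let $\mu$ be an optimal rate. By \eqref{e:cond},
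$\gamma(A)\le\mu<1$, and $1$ is semisimple if it is an eigenvalue.
Theorem~\ref{t:rates} then shows that every number in $(\gamma(A),1)$ is a rate.
Minimality gives $\mu=\gamma(A)$, and so {\bf (i)} or {\bf (ii)} holds.
\end{proof}

\section{Applications to limits of powers and finite termination}\label{s:app}

The classical convergence criterion, which \cite{BBNPW} takes as an input, is
here a consequence.

\begin{corollary}[Hensel--Oldenburger criterion]\label{c:HO}
A matrix $A\in\CC^{n\times n}$ is convergent if and only if $\gamma(A)<1$ and
$\ker(A-\Id)^2=\Fix A$. In that case every $\mu\in(\gamma(A),1)$ is a convergence
rate, and $A^\infty$ is the projector onto $\Fix A$ along $\ran(A-\Id)$.
\end{corollary}

\begin{proof}
Let $A$ be convergent and $\lm\in\sigma(A)$. Applying $A^{k+1}-A^k\to0$ to an
eigenvector gives $\lm^k(\lm-1)\to0$, so $\lm=1$ or $|\lm|<1$. Hence
$\gamma(A)<1$, and \eqref{e:chain} with $\lm=1$ gives $\ker(A-\Id)^2=\Fix A$.
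Conversely, these two conditions imply \eqref{e:cond} for every
$\mu\in(\gamma(A),1)$, so Theorem~\ref{t:rates} applies. Finally, $A^\infty$ is
the identity on $\Fix A$ and vanishes on $\ran(A-\Id)$. These subspaces therefore
meet only in $0$, and they are complementary by the rank--nullity theorem.
\end{proof}

We now return to the convention discussed in Remark~\ref{r:zero}. Call
$\mu\in[0,1)$ an \emph{eventual rate} of a convergent matrix $A$ if the bound in
\eqref{e:rate} holds for some $M>0$ and all sufficiently large $k$. Thus $0$ is an
eventual rate exactly when the sequence $(A^k)$ is eventually constant.

\begin{corollary}[eventual rates and finite termination]\label{c:eventual}
Theorem~\ref{t:main} holds for eventual rates once ``every subdominant
eigenvalue'' is replaced by ``every nonzero subdominant eigenvalue'' in
{\bf (i)} and {\bf (ii)}. In particular, it holds without change when
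$\gamma(A)>0$.
\end{corollary}

\begin{proof}
Positive rates and positive eventual rates coincide. If $0$ is an eventual rate,
then every $\mu\in(0,1)$ is a rate, so $\gamma(A)=0$ by Theorem~\ref{t:rates}.
Hence the two notions agree when $\gamma(A)>0$, and Theorem~\ref{t:main} applies.

Let $\gamma(A)=0$, that is, $\sigma(A)\subset\{0,1\}$. By Corollary~\ref{c:HO},
the modified condition ``{\bf (i)} or {\bf (ii)}'' says precisely that $A$ is
convergent. It remains to show that $0$ is then an eventual rate. Let $W_0$ be the
subspace of all $x$ for which $(A^kx)$ is eventually constant, and run the
induction from the proof of Theorem~\ref{t:rates} with $W_0$ in place of $W$. If
$\lm=1$, then $\lm$ is semisimple and $\ker B=\Fix A\subset W_0$, so
$V=B(V)\oplus(V\cap\ker B)\subset W_0$. If $\lm=0$, then $A(V)\subset W_0$, and
$V\subset W_0$ follows because $Ax\in W_0$ implies $x\in W_0$. Thus $W_0=\CC^n$,
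and every column of $A^k$ is eventually constant.
\end{proof}

\section{Conclusion}\label{s:con}

The optimal rate theorem of \cite{BBNPW} rests on three elementary observations.
A semisimple eigenvalue splits an invariant subspace into a kernel and a range.
A recurrence $e_{k+1}=\lm e_k+O(\mu^k)$ with $|\lm|<\mu$ has solutions of size
$O(\mu^k)$. An eigenvalue that is not semisimple produces the term
$k\lm^{k-1}$ in some orbit. Together they determine all convergence rates of a
matrix, as well as whether its powers converge at all.

\end{document}
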